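# Polynomial Probability Functions for Bandits with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a non-linear probability function can reduce regret in multi-armed bandits with local differential privacy. The baseline is Thompson Sampling with the linear Bernoulli mechanism. For every privacy budget $\epsilon$, the largest possible improvement factor is exactly $4$ for the quadratic mechanisms of Jiang, Zhao and Li, exactly $(\epsilon/(1-e^{-\epsilon}))^2$ for their exponential mechanism, and exactly $k^4$ for polynomials of degree $k$. We then consider a small gap $\Delta$ and rewards with a density on $[b,1]$, and compute the optimal regret constant as the degree grows. It has a sharp transition at degree $\log(1/\Delta)/\log\frac{1+\sqrt b}{1-\sqrt b}$. Below this degree the improvement is at most $\cosh^2(\epsilon/2)$. Above it, the constant is determined by an elliptic integral.

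## 1 Introduction

In a multi-armed bandit (MAB) problem, an agent repeatedly chooses among $N$ arms and tries to earn nearly as much as the best arm would. When rewards are personal data, local differential privacy (LDP) requires each one to be randomized before the agent sees it. A Bernoulli mechanism replaces a reward $r\in[0,1]$ by one bit, equal to $1$ with probability $p(r)$.

Jiang, Zhao and Li [1] analyze Thompson Sampling (TS) with linear, quadratic and exponential probability functions $p$. They suggest that non-linear functions are better when the means are close, and they leave lower bounds open. Their choices begin a hierarchy indexed by the degree of $p$. The degree also has a privacy meaning. LDP does not hide the reward distribution, but a mechanism of degree $k$ reveals only its first $k$ moments, however often it is used. We ask how much regret these moments can save.

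Gajane et al. [2] found the optimal regret constant for Bernoulli rewards under randomized response. Basu et al. [3] and Ren et al. [4] proved LDP lower bounds, and [4] shows that the linear mechanism has the optimal order on Bernoulli instances. Such instances cannot separate the three mechanisms of [1], which agree at $r=0$ and $r=1$. Optimal mechanisms without a degree restriction have been studied for testing [5, 6, 7] and for unbiased mean estimation [8]. To our knowledge, the dependence of regret on the degree has not been determined, even for quadratics.

We borrow several tools: change of measure [9, 10], the strategy of estimating and then verifying [11], and the duality between moment matching and polynomial approximation [12]. We also use potentials on two intervals, which are familiar from weighted approximation and filter design [13, 14].

Our contributions are the following. 1). We find the exact largest gain of the non-linear mechanisms of [1]. 2). We show that the largest gain at degree $k$ is $k^4$, through a lower bound valid for all reward laws, gaps and privacy budgets. 3). For close means, we find the exact trade-off between degree and regret.

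## 2 Model Setup and Problem Formulation

Arm $i$ has a reward law $\nu_i$ on $[0,1]$ with mean $\mu_i$. Arm $1$ is optimal and $\Delta_i=\mu_1-\mu_i$. The horizon $T$ is known, $N_i(T)$ counts the pulls of arm $i$, and the regret is $R(T)=\sum_i\Delta_iE[N_i(T)]$. We write $\nu P=\int P\,d\nu$ and set
$$\alpha=\frac1{1+e^\epsilon},\quad \beta=1-\alpha,\quad \rho(x)=\alpha+(\beta-\alpha)x,\quad \eta=\frac{e^\epsilon}{(e^\epsilon-1)^2},\quad v(x)=\eta+x(1-x).$$
Let $d$ be the Bernoulli Kullback–Leibler (KL) divergence. Since $\rho(1-\rho)=(\beta-\alpha)^2v$,
$$D(x,y):=d(\rho(x),\rho(y))=\int_x^y\frac{t-x}{v(t)}\,dt.\tag{1}$$

A function $P:[0,1]\to[0,1]$ defines the $\epsilon$-LDP mechanism $Y\sim\mathrm{Bernoulli}(\rho(P(r)))$. This form loses no generality. Given a non-constant $\epsilon$-LDP probability function $p$, rescale it to a function $P$ with infimum $0$ and supremum $1$. Then $p=A(\rho(P))$ for an increasing affine map $A$, and the LDP inequalities say that $A(0)\ge0$ and $A(1)\le1$. So $p$ is a post-processing of the mechanism defined by $P$.

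Let $\mathcal P$ be a class of such functions that contains $P(r)=r$. In each round, a *$\mathcal P$-policy* chooses an arm and a member of $\mathcal P$, using past outputs and its own randomness. It is *consistent* if $R(T)=o(T^\gamma)$ for every $\gamma>0$ on every instance. For instances with a unique optimal arm and $\mu_1<1$, define
$$C_{\mathcal P}=\inf_{\text{consistent }\mathcal P\text{-policies}}\ \liminf_{T\to\infty}\frac{R(T)}{\log T},\qquad C_{\rm lin}=\sum_{i\ne1}\frac{\Delta_i}{D(\mu_i,\mu_1)}.$$
The algorithm TS-LDP-B of [1] with the linear mechanism is ordinary TS on Bernoulli arms with means $\rho(\mu_i)$. It therefore has logarithmic regret and attains $C_{\rm lin}$ [15]. The *gain* of $\mathcal P$ is the supremum of $C_{\rm lin}/C_{\mathcal P}$ over instances.

## 3 LDP-based Polynomial Mechanisms

We consider three classes.

- $\mathcal P_{\rm quad}$ consists of the convex combinations of $r^2$ and $2r-r^2$. These are the quadratic mechanisms of [1].
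- $\mathcal P_{\exp}$ consists of $r$ and $(e^{\epsilon r}-1)/(e^\epsilon-1)$. These are its linear and exponential mechanisms.
- $\mathcal P_k$ consists of all polynomials of degree at most $k$ that map $[0,1]$ into itself.

**Remark 1.** A single non-linear mechanism of [1] cannot be used on its own. If $P(0)=0$, $P(1)=1$ and $P(r)\ne r$, then $\delta_r$ and $\mathrm{Bernoulli}(P(r))$ have different means but identical output laws. The regret is linear for one of the two orderings of these arms. For this reason we let policies switch between functions.

A *test of level $m$* draws an index $j$ from a fixed finite distribution, pulls an arm with a function $P_j\in\mathcal P$, and returns a payoff $W=W(j,Y)>0$. It must satisfy $E[W]\le1$ for every reward law with mean at least $m$. Its *growth* under $\nu$ is $E_\nu[\log W]$.

For $\mathcal P\subset C[0,1]$, the tests form a separable metric space on which level and growth are continuous. Fix a dense sequence $\tau_1,\tau_2,\dots$ of tests. By inserting copies of the test $W\equiv1$, we may assume that $|\log W|\le j$ for $\tau_j$.

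**Algorithm 1** (verification with a TS fallback; it stops at time $T$). Let $\ell=\lceil(\log T)^{1/7}\rceil$.

1. For each arm, estimate its mean without bias from $\ell^5$ pulls with the linear mechanism. Estimate its growth under each of $\tau_1,\dots,\tau_\ell$ from $\ell^5$ runs. Call the arm with the largest estimated mean the *leader*, and let $\hat m$ be that estimate minus $1/\ell$.
2. For each other arm, select the test with the largest estimated growth among those of level at most $\hat m$. Run it afresh until the product of its payoffs reaches $T$. Go to Step 4 if there is no such test, or if $\lceil\log^2T\rceil$ runs do not suffice.
3. Play the leader with the linear mechanism. Go to Step 4 if the average of the first $n$ outputs of this step ever falls below $\rho(\hat m)-\sqrt{(\log T)/n}$.
4. Run linear TS-LDP-B from scratch.

The following lemma reduces regret bounds to questions about a single pull. Its proof, in Appendix A, uses standard arguments.

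**Lemma 1.** *Suppose that arm $1$ is the unique optimal arm, and let $i\neq1$.*

*(a) If $\nu'$ has mean greater than $\mu_1$ and $D(\nu_iP,\nu'P)\le\kappa$ for all $P\in\mathcal P$, then every consistent $\mathcal P$-policy has $\liminf E[N_i(T)]/\log T\ge1/\kappa$.*

*(b) Algorithm 1 is consistent. Suppose that $\lambda_0+\sum_{j=1}^n\lambda_jP_j(r)\ge r$ on $[0,1]$, where $P_j\in\mathcal P$ and $\lambda_j>0$ for $j\geq1$. Let $f_j=\nu_iP_j$, and choose $f_j'>f_j$ with $\rho(f_j')<1$ and $\lambda_0+\sum_j\lambda_jf_j'<\mu_1$. Then Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{E[N_i(T)]}{\log T}\le\frac1{\min_jD(f_j,f_j')}.$$

## 4 Cumulative Regret Bounds

### 4.1 Problem-dependent regret bound for quadratic and exponential probability functions

**Theorem 1.** *For every $\epsilon>0$, the gain of $\mathcal P_{\rm quad}$ is $4$, and the gain of $\mathcal P_{\exp}$ is $\left(\frac{\epsilon}{1-e^{-\epsilon}}\right)^2$.*

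**Proof outline for Theorem 1.** We raise the mean of a suboptimal arm by reweighting and moving its rewards at the same time. Along this path, the divergence seen through $P$ grows at most $\|P'\|_\infty^2$ times as fast as the linear divergence, for each extreme member $P$ of the class. See Appendix B.

### 4.2 Problem-dependent regret bound for polynomial probability functions

**Theorem 2.** *Let $\epsilon>0$ and $k\ge2$. On every instance with a unique optimal arm and $\mu_1<1$, every consistent $\mathcal P_k$-policy satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac1{k^4}\sum_{i\ne1}\frac{\Delta_i}{D(\mu_i,\mu_1)}.$$
*The factor $k^4$ cannot be reduced for any $\epsilon$ or $k$. Thus the gain of $\mathcal P_k$ is $k^4$.*

**Proof outline for Theorem 2.** Markov's inequality for polynomials limits the output gap to $k^2$ times the linear gap. This is not enough, because a polynomial can also reduce the output variance. We control that effect with the Bernstein–Szegő inequality, and by leaving part of the original law in the alternative. Chebyshev polynomials show sharpness. See Appendix C.

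### 4.3 Problem-dependent regret bound for close means

The extremal instances above have deterministic rewards. We now consider rewards whose spread is large compared with the gap.

Fix $0<b<1$. Let $\nu$ be a law on $[b,1]$ with mean $\mu$ and a density bounded away from zero. Put $S(u)=\nu((u,1])$ and $h=\sqrt v$. For $0\le a\le b$, define
$$J(a)=\int_a^1h(S(u))\,du,\qquad g(a)=\int_a^b\sqrt{\frac{u-a}{u(b-u)(1-u)}}\,du.$$
The function $g$ decreases continuously and strictly from $g(0)=\log\frac{1+\sqrt b}{1-\sqrt b}$ to $g(b)=0$. Let $a(c)=0$ for $c\le1/g(0)$. For larger $c$, let $a(c)$ solve $g(a)=1/c$, so that $a(\infty)=b$.

**Theorem 3.** *Fix $\epsilon>0$. Consider two arms with $\nu_2=\nu$ and $\mu_1=\mu+\Delta$. Let $\Delta\to0$ and $k\to\infty$ with $k/\log(1/\Delta)\to c\in[0,\infty]$. Then*
$$C_{\mathcal P_k}=(1+o(1))\,\frac{2J(a(c))^2}{\Delta}.$$
*Algorithm 1 attains this value using only increasing polynomials. The lower bound for $c=\infty$ holds even if all measurable probability functions are allowed.*

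**Proof outline for Theorem 3.** A hard alternative would move mass from a very low reward to $1$, but $\nu$ has no mass below $b$. We show that a small reweighting on $[b,1]$ imitates the removal of mass from any fixed point of $(a(c),b)$, as far as polynomials of degree $k$ can tell. Conversely, we construct polynomials that nearly ignore rewards below $a(c)$ and have bias $o(\Delta)$. The same potential governs both constructions. See Appendix D.

**Remark 2.** Here $C_{\rm lin}\sim2v(\mu)/\Delta$. For $c\le1/g(0)$, the improvement therefore tends to
$$\frac{v(\mu)}{J(0)^2}\le\frac{\eta+1/4}{\eta}=\cosh^2(\epsilon/2).$$
By monotonicity in $k$, this also bounds the limiting improvement at every fixed degree. So on these instances, the advantage for close means suggested in [1] is at most $1+O(\epsilon^2)$ for quadratics. Matching unrestricted probability functions is possible exactly when $k/\log(1/\Delta)\to\infty$.

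**Remark 3 (general mechanisms).** The lower bounds of Theorems 2 and 3 extend to arbitrary output spaces at the cost of a factor $e^\epsilon$. Here degree $k$ means that the probability of each output event is a polynomial in $r$ of degree at most $k$.

KL divergence is a supremum over finite partitions, so it suffices to treat finitely many outputs. By LDP, $\Pr(y\mid r)=w_y\rho(P_y(r))/\alpha$, where $w_y=\min_r\Pr(y\mid r)$, $\sum_yw_y\le1$ and $P_y\in\mathcal P_k$. For $p,q\in[\alpha,\beta]$,
$$p\log\frac pq-p+q=\int_p^q\frac{t-p}t\,dt\le\beta\,d(p,q).$$
Summing over $y$ bounds the output divergence by $e^\epsilon\sup_{P\in\mathcal P_k}D(\nu_iP,\nu'P)$. The proof of Lemma 1(a) then applies.

## 5 Numerical Analysis

The table evaluates the formulas above. No simulation is involved.

| Improvement over linear TS | $\epsilon=0.5$ | $\epsilon=1$ | $\epsilon=2$ |
|---|---|---|---|
| Gain of $\mathcal P_{\exp}$ | 1.61 | 2.50 | 5.35 |
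| Gain of $\mathcal P_{\rm quad}$ | 4 | 4 | 4 |
| Gain of $\mathcal P_2$ | 16 | 16 | 16 |
| Ceiling at fixed degree in Remark 2 | 1.06 | 1.27 | 2.38 |

The monotonicity imposed in [1] thus lowers the gain of quadratics from $16$ to $4$.

For rewards uniform on $[0.81,1]$, the transition in Theorem 3 occurs at degree $\log_{19}(1/\Delta)$. As $\epsilon\to0$, the limiting improvement becomes $(1-a(c))^{-2}$. It equals $1$ up to the transition and then rises toward $27.7$.

## 6 Conclusion and Future Work

We found the exact largest gains of quadratic, exponential and degree-$k$ probability functions, and the exact effect of the degree when means are close. The results concern the coefficient of $\log T$, and our algorithm uses the horizon. Finite-time versions remain open, as does the exact gain of mechanisms with more than two outputs.

## A Proof for Lemma 1

**Part (a).** Replace $\nu_i$ by $\nu'$, and write $E'$ for expectation in the new instance. By the chain rule, the divergence between the two transcripts is at most $\kappa E[N_i(T)]$. By data processing [10], it is at least
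$$d\!\left(\frac{E[N_i(T)]}T,\frac{E'[N_i(T)]}T\right)\ge\left(1-\frac{E[N_i(T)]}T\right)\log\frac T{T-E'[N_i(T)]}-\log2.$$
Consistency makes the right side at least $(1-o(1))\log T$.

**Part (b): the test.** Let $m=\lambda_0+\sum_j\lambda_jf_j'$. Draw $j$ with probability proportional to $\lambda_jv(f_j')/(f_j'-f_j)$. Let $W$ be the likelihood ratio of $\mathrm{Bernoulli}(\rho(f_j))$ to $\mathrm{Bernoulli}(\rho(f_j'))$ at $Y$. Under any reward law $\nu'$,
$$E[W\mid j]=1-\frac{(f_j'-f_j)(\nu'P_j-f_j')}{v(f_j')}.$$
Hence $1-E[W]$ is a positive multiple of $\lambda_0+\sum_j\lambda_j\nu'P_j-m$, which is nonnegative when $\nu'$ has mean at least $m$. So this is a test of level $m<\mu_1$. Its growth under $\nu_i$ is at least $\kappa:=\min_jD(f_j,f'_j)$.

**Consistency.** Steps 1 and 2 use $O(\log^2T)$ pulls, and Step 4 has regret $O(\log T)$. For Step 3, condition on Step 1 and suppose that the leader is suboptimal.

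- If $\hat m\le\mu_1$, the payoff product of arm $1$ is a nonnegative supermartingale. By Ville's inequality, Step 3 is reached with probability at most $1/T$.
- If $\hat m>\mu_1$, the leader's output mean is below $\rho(\hat m)$ by a fixed amount. By Hoeffding's inequality, Step 3 lasts $O(\log T)$ rounds in expectation.

So on every instance the conditional regret is $O(\log^2T)$, uniformly over the outcome of Step 1.

**The constant.** Let $\mathcal E$ be the event that all estimates in Step 1 have error at most $1/\ell$. Hoeffding's inequality gives $\Pr(\mathcal E^c)=O(\ell e^{-\ell/2})=o(\log^{-2}T)$, so $\mathcal E^c$ contributes $o(1)$. Step 1 itself uses $O(\ell^6)=o(\log T)$ pulls.

On $\mathcal E$ and for large $T$, the leader is arm $1$ and $\mu_1-2/\ell\le\hat m\le\mu_1$. By density, the test selected for arm $i$ has growth at least $\kappa-o(1)$. Wald's identity bounds its expected number of runs by $(\log T+\ell)/(\kappa-o(1))$.

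The same argument with $P_1(r)=r$ gives $O(\log T)$ expected runs for every suboptimal arm. Step 2 therefore fails with probability $O(1/\log T)$. Step 3 is abandoned with probability at most $T\cdot T^{-2}$. Thus Step 4 contributes $o(\log T)$. ∎

## B Proof for Theorem 1

**A path of alternatives.** Let $\nu$ have mean $\mu\in(0,1)$. Reweight it by $(1-r+re^\theta)/(1-\mu+\mu e^\theta)$, and then move each $r$ to $re^\theta/(1-r+re^\theta)$. The resulting law has mean $x=\mu e^\theta/(1-\mu+\mu e^\theta)$, and we denote it by $\nu^x$. If $\mu=0$, put $\nu^x=\delta_x$.

Let $F(x)=\nu^xP$ and $X\sim\nu^x$. Differentiating in $\theta$ gives
$$x(1-x)F'(x)=E[(X-x)P(X)]+E[X(1-X)P'(X)].\tag{2}$$
This identity also holds when $\nu^x=\delta_x$.

**Lower bound.** Suppose that $P$ is increasing, $P(r)\le r$, and $rP'(r)\le LP(r)$ for some $L\ge1$. These conditions hold for $r^2$ with $L=2$. They hold for the exponential function with $L=\epsilon/(1-e^{-\epsilon})$.

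Both terms in (2) are nonnegative. Since $P(X)$ and $1-X$ are negatively correlated,
$$x(1-x)F'\le(1-x)F+(L-1)E[(1-X)P(X)]\le L(1-x)F.$$
Because $F\le x$, it follows that
$$0\le F'\le L,\qquad x(1-x)F'\le LF(1-F).\tag{3}$$
Both (2) and (3) are invariant under replacing $X$ by $1-X$ and $P(r)$ by $1-P(1-r)$. So (3) also holds for $2r-r^2$ with $L=2$.

By (3), $F'(x)v(x)\le Lv(F(x))$. For $x\ge\mu$, equation (1) then gives
$$\frac{d}{dx}D(F(\mu),F(x))=\frac{(F(x)-F(\mu))F'(x)}{v(F(x))}\le L^2\,\frac{x-\mu}{v(x)}.$$
Integrating, $D(\nu P,\nu^mP)\le L^2D(\mu,m)$ for $\mu<m<1$. Joint convexity of $D$ extends this to all of $\mathcal P_{\rm quad}$, and it is trivial for $P(r)=r$. Apply Lemma 1(a) and let $m\downarrow\mu_1$. This gives $C_{\mathcal P}\ge C_{\rm lin}/L^2$.

**Sharpness.** Suppose that a class contains a smooth $P$ with $P(1)=1$ and $\max|P'|=P'(1)=L$. Then $r\le1-1/L+P(r)/L$ on $[0,1]$.

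Take $\nu_1=\delta_{1-y}$ and $\nu_2=\delta_{1-2y}$ with $y$ small. In Lemma 1(b), we have $f_1=1-2Ly+O(y^2)$ and may let $f_1'\uparrow1-Ly$. As $y\to0$,
$$\frac{C_{\rm lin}}{C_{\mathcal P}}\ge\frac{D(f_1,1-Ly)}{D(1-2y,1-y)}\longrightarrow L^2.$$
Both classes contain such a function. ∎

## C Proof for Theorem 2

We use two classical inequalities [16], rescaled to $[0,1]$. Every $P\in\mathcal P_k$ satisfies
$$|P'|\le k^2\quad\text{(Markov)},\qquad r(1-r)P'(r)^2\le k^2P(r)(1-P(r))\quad\text{(Bernstein–Szegő)}.$$

Sharpness follows from the end of Appendix B, applied to $P(r)=(1+T_k(2r-1))/2$. Here $T_k$ is the Chebyshev polynomial, and $P'(1)=k^2$.

For the lower bound, fix $\nu$ with mean $\mu$, and fix $m\in(\mu,1)$. By Lemma 1(a) with $m\downarrow\mu_1$, it suffices to construct $\nu'$ with mean $m$ such that
$$D(\nu P,\nu'P)\le k^4D(\mu,m)\qquad\text{for all }P\in\mathcal P_k.\tag{4}$$

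**Bounds along the path.** In (2), we have
$$\operatorname{Var}X+E[X(1-X)]=x(1-x),\qquad \operatorname{Var}P(X)+E[P(X)(1-P(X))]=F(1-F).$$
Markov's inequality gives $|\operatorname{Cov}(X,P(X))|\le k^2\operatorname{Var}X$, and hence $|F'|\le k^2$. The Bernstein–Szegő and Cauchy–Schwarz inequalities give
$$\begin{aligned}x(1-x)|F'|&\le\sqrt{\operatorname{Var}X\operatorname{Var}P(X)}+k\sqrt{E[X(1-X)]\,E[P(X)(1-P(X))]}\\&\le k\sqrt{x(1-x)F(1-F)}.\end{aligned}$$
So $\arcsin\sqrt{F(x)}$ is $k$-Lipschitz as a function of $\arcsin\sqrt x$. Define
$$H^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2=4\sin^2\frac{\arcsin\sqrt p-\arcsin\sqrt q}2.$$
Since $|\sin k\phi|\le k|\sin\phi|$, we obtain
$$H^2(F(\mu),F(x))\le k^2H^2(\mu,x).\tag{5}$$

**The alternative.** We distinguish two cases.

- If $2m-\mu<1$, put $x=2m-\mu$, $\lambda=1/2$, $\tilde\nu=\nu^x$ and $w=H^2(\mu,x)$.
- Otherwise, put $x=1$, $\lambda=(m-\mu)/(1-\mu)\in[1/2,1)$, $\tilde\nu=\delta_1$ and $w=1-\mu$.

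In both cases, $\nu'=(1-\lambda)\nu+\lambda\tilde\nu$ has mean $m$. Fix $P\in\mathcal P_k$ and write
$$y=x-\mu,\qquad x_s=\mu+sy,\qquad f_s=(1-s)\,\nu P+s\,\tilde\nu P,\qquad z=|f_1-f_0|.$$
We may assume that $z>0$. We claim that for $0<s\le\lambda$,
$$z\le k^2y,\qquad\frac{z^2}{f_s(1-f_s)}\le\frac{k^2w}{s(1-s)},\qquad\frac{y^2}{x_s(1-x_s)}\ge\frac w{1-s}.\tag{6}$$

In the first case, $z\le k^2y$ follows from $|F'|\le k^2$. For $s\le1/2$ and $p,q\ge0$,
$$s(1-s)(\sqrt p+\sqrt q)^2\le(1-s)p+sq\le(1-s)(\sqrt p+\sqrt q)^2.$$
Apply the left inequality to both terms of $z^2/f_s+z^2/(1-f_s)$ and use (5). Apply the right inequality to both terms of $y^2/x_s+y^2/(1-x_s)$. This gives the other two bounds.

In the second case, $z\le\int|P(1)-P(r)|\,\nu(dr)\le k^2y$. Moreover,
$$f_s(1-f_s)\ge s(1-s)\,[f_0(1-f_1)+f_1(1-f_0)]\ge s(1-s)z,$$
and $x_s(1-x_s)\le(1-s)y$. Since $w=y$, this proves (6).

**Comparing the divergences.** Put $A=\eta/y^2$ and $B=1/w$. By (1), (6) and $k^2\ge4$,
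$$D(\nu P,\nu'P)=\int_0^\lambda\frac{sz^2\,ds}{v(f_s)}\le k^4\int_0^\lambda\frac{s\,ds}{A+4Bs(1-s)},$$
$$D(\mu,m)=\int_0^\lambda\frac{sy^2\,ds}{v(x_s)}\ge\int_0^\lambda\frac{s\,ds}{A+B(1-s)}.$$
Hence $D(\mu,m)-k^{-4}D(\nu P,\nu'P)\ge\int_0^\lambda(4s-1)\,\omega(s)\,ds$, where
$$\omega(s)=\frac{Bs(1-s)}{A+4Bs(1-s)}\cdot\frac1{A+B(1-s)}.$$
Both factors increase on $[0,1/2]$. The integral over that interval is therefore at least $\omega(1/4)\int_0^{1/2}(4s-1)\,ds=0$. On $[1/2,\lambda]$ the integrand is nonnegative. This proves (4). ∎

## D Proof for Theorem 3

The function $h$ is smooth and concave on $[0,1]$, with $h(f)=h(1-f)$ and $h\ge h(0)=\sqrt\eta$. By (1), as $t\to0$,
$$D(f,f+th(f))=(1+o(1))\,t^2/2\quad\text{uniformly in }f\in[0,1].\tag{7}$$

### D.1 A potential on two intervals

For $0\le a<b$, consider
$$\xi(z)=\sqrt{\frac{z-a}{z}}\cdot\frac1{\sqrt{(z-b)(z-1)}},$$
using the branch that is analytic off $\Sigma=[0,a]\cup[b,1]$ and satisfies $\xi(z)\sim1/z$ at infinity. In the interior of $\Sigma$, its boundary values from above are purely imaginary with negative imaginary part. Its endpoint singularities are integrable. Cauchy's formula therefore gives $\xi(z)=\int(z-u)^{-1}\sigma(du)$, where $\sigma$ is the probability measure on $\Sigma$ with density $|\xi(u)|/\pi$.

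This density lies in $L^{3/2}$, so the potential $U(z)=\int\log|z-u|\,\sigma(du)$ is continuous on $\mathbb C$. It is harmonic off $\Sigma$. Its derivative along the real line, away from the endpoints, is $\operatorname{Re}\xi$. Consequently $U$ is constant on $[0,a]$, strictly decreasing on $[a,b]$, and constant on $[b,1]$, with
$$U(a)-U(b)=g(a).\tag{8}$$

### D.2 Lower bound

**Imitating a point mass.** First suppose that $c<\infty$. Take $a=a(c)<b$ and fix $x\in(a,b)$. Let $Q$ be a real polynomial of degree at most $k$. The function $\log|Q|-kU$ is subharmonic off $\Sigma$ and bounded above near infinity. By the maximum principle,
$$|Q(x)|\le e^{k(U(x)-U(a))}\max_{[0,1]}|Q|+e^{k(U(x)-U(b))}\max_{[b,1]}|Q|.$$
By Markov's inequality, $|Q|\ge\frac12\max_{[b,1]}|Q|$ on a subinterval of $[b,1]$ of length $(1-b)/(4k^2)$. The density assumption then gives $\max_{[b,1]}|Q|\le C_\nu k^2\|Q\|_{L^1(\nu)}$ for a constant $C_\nu$. Thus
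$$|Q(x)|\le\zeta\|Q\|_\infty+M\|Q\|_{L^1(\nu)},\qquad\zeta=e^{k(U(x)-U(a))},\quad M=C_\nu k^2e^{k(U(x)-U(b))}.$$
Here $\zeta\to0$. Since $c\,g(a)\le1$, equation (8) gives $c\,(U(x)-U(b))<1$. Hence $M\Delta\to0$.

Use the Hahn–Banach theorem to extend the functional $(Q,Q)\mapsto Q(x)$ to $C[0,1]\times L^1(\nu)$, with norm $\zeta\|\cdot\|_\infty+M\|\cdot\|_{L^1(\nu)}$. The second component of the extension is a function $\psi$ with $\|\psi\|_\infty\le M$ and $|Q(x)-\nu(Q\psi)|\le\zeta\|Q\|_\infty$. After adding to $\psi$ a constant of size at most $\zeta$, we have
$$\nu\psi=1,\qquad\Delta\|\psi\|_\infty\to0,\qquad|\nu(P\psi)-P(x)|\le2\zeta\quad\text{for all }P\in\mathcal P_k.\tag{9}$$

**The alternative.** Define the signed measure
$$\chi(dr)=\sqrt\eta\,\big(\delta_1(dr)-\psi(r)\,\nu(dr)\big)+h'(S(r))\,\nu(dr).$$
Under $\nu$, the variable $S(r)$ is uniform on $[0,1]$. Since $h(0)=h(1)$, the total mass of $\chi$ is zero. Integration by parts and (9) give
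$$\int r\,\chi(dr)=J(b)+\sqrt\eta\,\big(b-\nu(r\psi)\big)=J(x)+o(1).\tag{10}$$

Let $P\in\mathcal P_k$ and $f=\nu P$. Since $0\le P\le1$ and $h'$ is decreasing, rearrangement gives
$$\int P\,h'(S)\,d\nu\le\int_0^fh'(s)\,ds=h(f)-\sqrt\eta.$$
By (9), $P(1)-\nu(P\psi)\le1+2\zeta$. Hence $\chi P\le(1+2\zeta)h(f)$. The same argument applied to $1-P$ gives
$$|\chi P|\le(1+2\zeta)\,h(\nu P).\tag{11}$$

By (10), we can choose $t=(1+o(1))\Delta/J(x)$ so that $\nu'=\nu+t\chi$ has mean greater than $\mu+\Delta$. For small $\Delta$ this is a probability measure, because $t\|\psi\|_\infty\to0$ and $h'$ is bounded. Equations (7) and (11) give $D(\nu P,\nu'P)\le(1+o(1))t^2/2$ uniformly over $\mathcal P_k$. Lemma 1(a) yields
$$\liminf\Delta\, C_{\mathcal P_k}\ge2J(x)^2.$$
Now let $x\downarrow a(c)$.

**Unrestricted functions.** For $c=\infty$, fix a small $s>0$ and take $\psi=\mathbf 1_{[b,b+s]}/\nu([b,b+s])$. Then (11) holds with $\zeta=0$ for every measurable $P:[0,1]\to[0,1]$. The first equality in (10) gives $\int r\,\chi(dr)\ge J(b)-s\sqrt\eta$. Repeat the last step and let $s\downarrow0$.

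### D.3 Upper bound

Put $q=\lfloor\sqrt k\rfloor$. If $a(c)=0$, let $a_0=0$. Otherwise fix any $a_0\in(0,a(c))$.

**A polynomial cutoff.** We construct a nondecreasing polynomial $G:[0,1]\to[0,1]$ of degree at most $k-q-1$ such that
$$\int_0^{a_0}G(u)\,du\to0,\qquad1-G(b)=o(\Delta).\tag{12}$$
If $a(c)=0$, take $G\equiv1$. Otherwise fix $a\in(a_0,a(c))$, so that $c\,g(a)>1$. Let $\sigma$ and $U$ be as in D.1 for this $a$.

Let $Z_n$ be the monic polynomial of degree $n$ whose zeros are the $j/n$-quantiles of $\sigma$, chosen in $\Sigma$. The empirical laws of the zeros converge weakly to $\sigma$. Hence $n^{-1}\log|Z_n|\to U$ uniformly on compact subsets of $(a,b)$. Moreover,
$$n^{-1}\log|Z_n|\le U+o(1)\quad\text{uniformly on }[0,1].$$
To see this, truncate the logarithm from below. For a fixed truncation, the empirical potentials converge uniformly to the truncated potential of $\sigma$. As the truncation is removed, these decrease uniformly to $U$ by Dini's theorem.

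For a small $\gamma>0$, define
$$G(r)=\frac{\int_0^ru^{\lceil\gamma n\rceil}Z_n(u)^2\,du}{\int_0^1u^{\lceil\gamma n\rceil}Z_n(u)^2\,du}.$$
Take the largest $n$ allowed by the degree bound, so that $n\sim k/(2+\gamma)$. Integrating over short intervals just to the right of $a$ shows that the denominator is at least $\exp\{n(2U(a)+\gamma\log a-o(1))\}$. By (8),
$$G(a_0)\le e^{-n(\gamma\log(a/a_0)-o(1))},\qquad1-G(b)\le e^{-n(2g(a)-\gamma\log(1/a)-o(1))}.$$
Choose $\gamma$ so small that $c\,(2g(a)-\gamma\log(1/a))/(2+\gamma)>1$. Then (12) holds.

**The probability functions.** Let
$$B_j(u)=\binom q{j-1}u^{j-1}(1-u)^{q-j+1},\qquad 1\le j\le q+1,$$
be the Bernstein basis, and put
$$\lambda_j=\int_0^1GB_j,\qquad P_j(r)=\frac1{\lambda_j}\int_0^rGB_j,\qquad\lambda_0=1-\int_0^1G.$$
Each $P_j$ is increasing and belongs to $\mathcal P_k$. Since $\sum_jB_j=1$,
$$\lambda_0+\sum_j\lambda_jP_j(r)=r+\int_r^1(1-G)\ge r.$$
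Write $f_j=\nu P_j=\lambda_j^{-1}\int_0^1GB_jS$. Because $\nu$ is supported on $[b,1]$, (12) gives
$$\lambda_0+\sum_j\lambda_jf_j=\mu+o(\Delta).\tag{13}$$

Put $S_j=S((j-1)/q)$. Both $\sum_j\lambda_jh(f_j)$ and $\int_0^1G\,h(S)$ differ from $\sum_j\lambda_jh(S_j)$ by at most
$$\|h'\|_\infty\int_0^1\sum_jB_j(u)\,|S(u)-S_j|\,du.$$
This tends to zero by the uniform continuity of $S$ and binomial concentration. Together with (12), it gives
$$\sum_j\lambda_jh(f_j)\le J(a_0)+o(1).\tag{14}$$

Set $f_j'=f_j+th(f_j)$. By (13) and (14), some $t=(1-o(1))\Delta/J(a_0)$ makes $\lambda_0+\sum_j\lambda_jf_j'<\mu+\Delta$. Also $\rho(f_j')<1$ for small $\Delta$. By Lemma 1(b) and (7), Algorithm 1 run with the increasing members of $\mathcal P_k$ satisfies
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le(1+o(1))\,\frac{2J(a_0)^2}{\Delta}.$$
Letting $a_0\uparrow a(c)$ when $a(c)>0$ completes the proof. ∎
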